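\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\textit{Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A tree bound for the synchronization of noisy identical oscillators, and the exact onset in clustered random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Synchronization thresholds of networks are usually computed as if there were no loops. We study this approximation for identical, attractively coupled oscillators on the unit sphere of $\mathbb R^n$ with white noise. Their stationary state is the ferromagnetic $O(n)$ model, and $n=2$ is the noisy Kuramoto model. For every $n$ and every finite network, we bound the correlation of two oscillators by a sum over self-avoiding paths, with an edge weight that is exact on trees. This extends Fisher's inequality for the Ising model to all $n$, and shows that no network is more susceptible than its covering tree. For $n\ge2$ we then find the limiting order parameter in a positive field, and the exact onset of spontaneous order, in Newman--Miller networks whose degrees have finite second moment. In $k$-regular Newman--Miller networks with transitivity $\mathcal T$, triangles strictly raise the critical coupling, by a relative amount $(1+O(1/k))\mathcal T/k$.
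\end{abstract}

\maketitle

\section{Introduction}

Most analytical results on network dynamics treat the network as a tree, whereas real networks contain many triangles. For coupled oscillators, the evidence on what this approximation misses points in two directions. Simulations on rewired networks indicate that triangles hinder synchronization~\cite{mcgraw}. Other studies find that tree-based calculations remain accurate in clustered networks~\cite{peron13,melnik}.

Peron, Ji, Kurths and Rodrigues~\cite{source} pointed out that rewiring also changes other properties of a network, and asked for the effect of triangles alone. They analyzed the spectrum of the model of Newman and Miller~\cite{newman,miller} and argued that thresholds should hardly move, because the leading eigenvalue $\lambda_1$ hardly does. This argument gives neither the sign nor the size of the effect. In a $k$-regular network, for instance, $\lambda_1=k$ however many triangles there are. For percolation the sign is known~\cite{miller}.

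We consider identical oscillators with noise, whose stationary state is the ferromagnetic $O(n)$ model. For the Ising case $n=1$, Fisher~\cite{fisher} bounded correlations on any graph by a sum over self-avoiding paths, with a weight that is exact on trees. Dembo and Montanari~\cite{dm} proved that the cavity solution of the Ising model is correct on locally tree-like graphs. For $n=2$, Aizenman and Simon~\cite{as1} obtained a comparison with the Ising model. The optimal weight for $n=2$ can also be extracted from a Fourier expansion, and we claim no novelty for that case of the path bound.

For $n\ge3$ the symmetry is non-abelian, and Ginibre's proof of correlation inequalities~\cite{ginibre} does not apply. The general bounds known to us~\cite{simon,as2,bfs} are of mean-field type and are not exact on trees. On trees, Pemantle and Steif~\cite{ps} located the transition induced by arbitrarily weak boundary conditions, and conjectured that it coincides with the usual one. Non-rigorous solutions are available for vector spins on random graphs~\cite{coolen} and for Ising spins on clustered networks~\cite{yoon}.

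Theorem~\ref{t1} below establishes Fisher's inequality, with the optimal weight, for all $n$. It holds on every finite network with nonnegative couplings. Theorem~\ref{t2} shows that the cavity solution is exact on Newman--Miller networks for all $n\ge2$, and locates the onset of order, under a second moment condition on the degrees. Together they reconcile the two views above for this class of oscillators. In regular networks built from edge-disjoint triangles the onset is always later than on the tree, but in the random ones the relative delay is only $O(k^{-2})$.

We use several existing tools: the wire representation of spin models~\cite{bfs,bu}, loop erasure~\cite{lawler}, local Ward identities~\cite{as2}, embedded Ising spins~\cite{wolff}, and the FKG argument of Campbell and Chayes~\cite{cc}. The idea that a field suppresses long wires is due to Lees and Taggi~\cite{lt}. The main new step is to integrate the spins along a loop-erased path in such an order that each edge of the path pays for its own multiplicity.

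\section{Network model}

Let $G=(V,E)$ be a finite simple graph with $N$ nodes and degrees $k_i$. Each node carries a unit vector $\sigma_i\in\mathbb R^n$, whose first two coordinates are denoted by $x_i$ and $y_i$. For couplings $J_{ij}\ge0$ and fields $h_i\ge0$, put
\begin{equation}
\av F=\frac1Z\int F\exp\Big(\sum_{ij\in E}J_{ij}\,\sigma_i\cdot\sigma_j+\sum_ih_ix_i\Big)\prod_i d\sigma_i ,
\end{equation}
where $d\sigma$ is the uniform probability measure on the sphere. For $n=2$ this is the stationary state of
\[
d\theta_i=\Big[\sum_jJ_{ij}\sin(\theta_j-\theta_i)-h_i\sin\theta_i\Big]dt+\sqrt2\,dW_i .
\]
We write $\av\cdot_S$ for the system on a subgraph $S$ alone. The fields can be regarded as couplings to an extra node $*$ frozen at $e_1$. By rotation invariance, $\av{x_i}$ equals $\av{\sigma_i\cdot\sigma_*}$ in the enlarged network without fields.

For uniform $J$ and $h$, the order parameter is $m_N(h)=N^{-1}\sum_i\av{x_i}$. It is the derivative in $h$ of the convex function $N^{-1}\log Z$. We call a sequence of networks \emph{synchronized} if
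\begin{equation}\label{sync}
\lim_{h\downarrow0}\ \limsup_{N\to\infty}m_N(h)>0 .
\end{equation}
If this fails, then $|N^{-1}\sum_i\sigma_i|\to0$ in probability at zero field. Indeed, the event $\sum_ix_i>\epsilon N$ has zero-field probability at most $e^{-Nh(\epsilon-m_N(h))}$ for every $h>0$.

Write $[n]_q=n(n+2)\cdots(n+2q-2)$, with $[n]_0=1$. An isolated edge has partition function and correlation
\[
z(J)=\sum_{q\ge0}\frac{J^{2q}}{2^q\,q!\,[n]_q},\qquad
r(J)=\frac{z'(J)}{z(J)}=\frac{I_{n/2}(J)}{I_{n/2-1}(J)} ,
\]
where $I$ is the modified Bessel function. Comparing coefficients gives
\begin{equation}\label{zint}
z'(J)=J\int_0^1\tau^{n-1}z(\tau J)\,d\tau .
\end{equation}
In particular $r(J)\le J/n$. We denote by $r_\triangle(J)$ the zero-field correlation $\av{\sigma_1\cdot\sigma_2}$ in an isolated triangle.

In the Newman--Miller model, node $i$ receives $s_i$ edge stubs and $t_i$ triangle corners. Stubs are grouped in pairs and corners in triples, uniformly at random. Self-loops and repeated edges are erased. We assume that the empirical law of $(s_i,t_i)$ converges, together with its first moments, to a law $p_{st}$ with finite second moments. A bar denotes an average over $p_{st}$, and $\bar k=\bar s+2\bar t$.

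A \emph{cactus} is a connected graph whose only cycles are triangles. Its \emph{blocks} are its triangles and its remaining edges. A \emph{subcactus} is a connected union of blocks containing the root. Let $B_R(o)$ be the subgraph induced by the nodes within distance $R$ of $o$.

For each $R$, the empirical law of the balls $B_R(o)$ in a Newman--Miller network converges in probability to the law of the ball in a random rooted cactus $\mathcal H$ (see~\cite{hkv}). The root of $\mathcal H$ has $(s,t)$ drawn from $p_{st}$. Independently, a node reached through a single edge has law $sp_{st}/\bar s$, and a node reached through a triangle has law $tp_{st}/\bar t$. In both cases the count includes the block through which the node was reached.

On a finite cactus at zero field, $Z$ is the product of the partition functions of the blocks. Likewise, $\av{\sigma_i\cdot\sigma_j}$ is the product of the correlations across the blocks between $i$ and $j$. Both facts follow from rotation invariance by conditioning at cut nodes.

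\section{Correlations in arbitrary networks}

\begin{theorem}\label{t1}
Let $n\ge1$. In any finite network with couplings $J_e\ge0$ and zero field, all distinct nodes $i,j$ satisfy
\begin{equation}\label{main}
0\le\av{\sigma_i\cdot\sigma_j}\le\sum_{\gamma:i\to j}\ \prod_{e\in\gamma}r(J_e),
\end{equation}
where the sum runs over self-avoiding paths.
\end{theorem}

The upper bound is an equality on trees, so the weight $r$ cannot be lowered. To prove it, we rewrite integration over spins as an operation on polynomials, extract a self-avoiding path, and then estimate the weight of that path.

Let $Q_{uv}=Q_{vu}$, $u\neq v$, be formal variables, and put $Q_{uu}=1$. A monomial $Q^\nu=\prod Q_{uv}^{\nu_{uv}}$ represents a multigraph with $\nu_{uv}$ labelled \emph{links} between $u$ and $v$. Let $d_u$ be the number of links at $u$.

A \emph{pairing} $\pi$ at a node set $U$ consists of a perfect matching of the link ends at each $u\in U$. It chains the links into closed \emph{loops}, which visit only $U$, and \emph{strands}, whose two ends lie outside $U$. A link with both ends outside $U$ is a strand by itself. Define a linear operator by
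\begin{equation}\label{EU}
\E_UQ^\nu=\sum_\pi w(\pi)\prod_{\text{strands }a\text{--}b}Q_{ab},\qquad
w(\pi)=\frac{n^{\#\text{loops}}}{\prod_{u\in U}[n]_{d_u/2}} .
\end{equation}
The sum is empty if $d_u$ is odd for some $u\in U$. We write $\E_v$ for $\E_{\{v\}}$.

\begin{lemma}\label{lE}
For $v\notin U$ we have $\E_{U\cup\{v\}}=\E_v\E_U$ as operators on formal polynomials. After the substitution $Q_{ab}=\sigma_a\cdot\sigma_b$, the operator $\E_U$ is integration over the spins in $U$.
\end{lemma}

\pf Both sides vanish if $d_v$ is odd. Otherwise fix a pairing at $U$. Suppose that $p$ of its strands have both ends at $v$, and that $2q$ have exactly one end there. A matching at $v$ induces a matching of these $2q$ ends, obtained by following the other $p$ strands.

To build all matchings that induce a given one, insert the $p$ strands one at a time. When $c$ pairs are present, the new strand either closes on itself, which gives a factor $n$, or is spliced into one of the pairs in one of two directions. The total factor is $\prod_{c=q}^{p+q-1}(n+2c)=[n]_{p+q}/[n]_q$. Hence each induced matching has weight $1/[n]_q$, which is the first claim.

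For a single node, the second claim is Wick's formula on the sphere. It follows from the Gaussian Wick formula, because a standard Gaussian vector $g$ has $\mathbb E|g|^{2q}=[n]_q$. The general case follows by induction. \eop

Let $\E_v^+$ be the operator $\E_v$ with $n$ replaced by $n+2$. Since $[n]_q/[n+2]_q=n/(n+2q)$,
\begin{equation}\label{plus}
\E_v^+Q^\nu=\frac n{n+d_v}\,\E_vQ^\nu .
\end{equation}

\begin{lemma}\label{lpath}
For $i\ne j$ and any multigraph $\nu$ on $V$,
\begin{equation}\label{path}
\E_V(Q_{ij}Q^\nu)=\sum_{\gamma}\Big(\prod_{e\in\gamma}\frac{\nu_e}n\Big)\,
\E^+_{\gamma_0}\E^+_{\gamma_1}\cdots\E^+_{\gamma_\ell}\,\E_{V\setminus\gamma}\,Q^{\nu-\gamma}.
\end{equation}
Here $\gamma=(\gamma_0,\dots,\gamma_\ell)$ runs over self-avoiding paths from $i$ to $j$ with $\nu_e\geq1$ on all their edges, and $\nu-\gamma$ has one link fewer on each edge of $\gamma$.
\end{lemma}

\pf Add two nodes $a,b$ that are never integrated. For $S\subset V$ and $v,j\notin S$, let $T_S^v(\nu)$ be the coefficient of $Q_{ab}$ in
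\[
\E_{V\setminus S}\,(Q_{av}Q_{bj}Q^\nu).
\]
It is a polynomial in the variables indexed by pairs in $S$. Replacing the two added links by one link $ij$ closes the strand from $a$ to $b$ into a loop, so $\E_V(Q_{ij}Q^\nu)=nT^i_\emptyset(\nu)$.

Put $S'=S\cup\{v\}$. By Lemma~\ref{lE}, we may compute $T_S^v$ by applying $\E_{V\setminus S'}$ first and $\E_v$ afterwards. The factor $Q_{ab}$ appears exactly when the strand from $b$ ends at $v$ after the first step, and is paired with the link $av$ in the second. If $2q$ other links remain at $v$, they are paired arbitrarily, with weight
\[
\frac1{[n]_{q+1}}=\frac1{n\,[n+2]_q}.
\]
Thus the second step acts on the other links as $n^{-1}\E_v^+$. For $v=j$ this gives
\[
T_S^j(\nu)=n^{-1}\E_j^+\E_{V\setminus S'}Q^\nu .
\]

For $v\ne j$, the last link of the strand from $b$ is one of the $\nu_{vu}$ links joining $v$ to some $u\in V\setminus S'$. Discard the old link $av$, detach this last link from $v$, and attach it to $a$. This is a weight-preserving bijection onto the pairings counted by $T^u_{S'}(\nu-vu)$. Therefore
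\[
T_S^v(\nu)=n^{-1}\E_v^+\sum_{u\in V\setminus S'}\nu_{vu}\,T^u_{S'}(\nu-vu).
\]
Iterating from $S=\emptyset$, $v=i$ until $j$ is reached proves Eq.~(\ref{path}). \eop

\begin{lemma}\label{ledge}
At zero field, $Z/z(J_e)$ is nondecreasing in $J_e$ for every edge $e$.
\end{lemma}

\pf Expand the Boltzmann factors of all the other edges, and integrate all spins except the two at the ends of $e$. By Eq.~(\ref{EU}), the result is a power series in their scalar product with coefficients $c_p\ge0$. The coefficients are summable, as one sees by making the two spins equal. Hence $Z=\sum_pc_pz^{(p)}(J_e)$, and it suffices to show that $z^{(p)}/z$ is nondecreasing on $[0,\infty)$.

Let $q,q'$ be independent copies of the scalar product of two uniform spins. Then
\[
2z^2\,\big(z^{(p)}/z\big)'=\mathbb E\big[(q^p-q'^p)(q-q')e^{J(q+q')}\big].
\]
For odd $p$ the integrand is nonnegative. For even $p$, the symmetry $(q,q')\to(-q,-q')$ replaces the exponential by $\sinh J(q+q')$. The factor $(q^p-q'^p)(q-q')$ either vanishes or has the sign of $q+q'$, so the expectation is again nonnegative. \eop

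\noindent\textit{Proof of Theorem~\ref{t1}.} We have $Z\av{\sigma_i\cdot\sigma_j}=\sum_\nu(J^\nu/\nu!)\,\E_V(Q_{ij}Q^\nu)$, and all terms are nonnegative.

Consider the moment at which $\E^+_{\gamma_p}$, $p\ge1$, acts in Eq.~(\ref{path}). Neither end of the edge $e=\gamma_{p-1}\gamma_p$ has been integrated yet. Every monomial therefore still contains the $\nu_e-1$ links on $e$. By Eq.~(\ref{plus}), $\E^+_{\gamma_p}$ is bounded there, coefficient by coefficient, by $n/(n+\nu_e-1)$ times $\E_{\gamma_p}$. Also $\E^+_{\gamma_0}$ is bounded by $\E_{\gamma_0}$. All these operators preserve nonnegative coefficients.

We recombine the operators by Lemma~\ref{lE} and rename $\nu-\gamma$ as $\nu$. This gives
\[
Z\av{\sigma_i\cdot\sigma_j}\le\sum_\gamma\sum_\nu\frac{J^\nu}{\nu!}\,\E_VQ^\nu\prod_{e\in\gamma}\frac{J_e}{n+\nu_e}
=\sum_\gamma\int_{[0,1]^\gamma}Z_\tau\prod_{e\in\gamma}J_e\tau_e^{n-1}d\tau_e ,
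\]
where $Z_\tau$ is the partition function with $J_e$ replaced by $\tau_eJ_e$ on the edges of $\gamma$. Lemma~\ref{ledge}, applied to one edge at a time, gives
\[
\frac{Z_\tau}Z\le\prod_{e\in\gamma}\frac{z(\tau_eJ_e)}{z(J_e)} .
\]
The integral now factorizes, and by Eq.~(\ref{zint}) each factor equals $r(J_e)$. \eop

Take uniform couplings and apply the theorem to the network enlarged by $*$. We obtain
\begin{equation}\label{field}
\av{x_i}\le\frac hn\sum_{\gamma\text{ from }i}r^{|\gamma|},
\end{equation}
where the sum includes the path of length zero.

The nodes of the covering tree of $G$, rooted at $i$, are the non-backtracking paths from $i$. Its zero-field susceptibility $\chi_i^{\rm tree}$, with free boundary conditions, is the sum of $r^{|\gamma|}$ over these paths. Self-avoiding paths are non-backtracking, so we have the following.

\begin{corollary}\label{ctree}
For every $n\geq1$ and every finite network with uniform coupling $J\geq 0$, the zero-field susceptibility satisfies $\sum_j\av{\sigma_i\cdot\sigma_j}\le\chi_i^{\rm tree}$. A sequence of networks is not synchronized if $N^{-1}\sum_i\chi_i^{\rm tree}$ stays bounded. This holds in particular if all degrees are at most $k$ and $(k-1)r(J)<1$.
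\end{corollary}

\section{Synchronization of clustered random networks}

From now on $n\ge2$. Let $\Lambda$ be the spectral radius of
\begin{equation}\label{K}
\mathbf K=\begin{pmatrix}
r\,\overline{s(s-1)}/\bar s&2r_\triangle\,\overline{st}/\bar s\\[3pt]
r\,\overline{st}/\bar t&2r_\triangle\,\overline{t(t-1)}/\bar t
\end{pmatrix}.
\end{equation}
We assume $\bar k>0$. If $\bar s$ or $\bar t$ vanishes, the corresponding row and column are omitted.

\begin{theorem}\label{t2}
Let $n\ge2$ and $J>0$, and consider Newman--Miller networks as in Sec.~II.

(a) For every $h>0$, $m_N(h)$ converges in probability to
\[
m(h)=\lim_{R\to\infty}\mathbb E\,\av{x_o}_{B_R(o)},
\]
where $o$ is the root of $\mathcal H$.

(b) If $\Lambda<1$, then $m(h)=O(h)$ and the networks are not synchronized. If $\Lambda>1$, then $\lim_{h\downarrow0}m(h)>0$ and they are synchronized.
\end{theorem}

We first prove correlation inequalities on cacti. We then show that a positive field allows us to use them on networks that are cacti only locally.

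\begin{lemma}\label{lcac}
On a finite cactus with nonnegative couplings and fields, every monomial $x^a=\prod_ix_i^{a_i}$ satisfies
\begin{equation}\label{gr}
\av{x^ax_o}\ge\av{x^a}\av{x_o},\qquad \av{x^ay_oy_i}\le\av{x^a}\av{y_oy_i}.
\end{equation}
\end{lemma}

\pf Write $\sigma_i=(\varepsilon_i\alpha_i,\rho_i\omega_i)$, where $\alpha_i=|x_i|$, $\rho_i=(1-\alpha_i^2)^{1/2}$, $\varepsilon_i=\pm1$, and $\omega_i$ is a unit vector in $\mathbb R^{n-1}$. Given $\alpha$, the signs $\varepsilon$ form an Ising model with couplings $J_{ij}\alpha_i\alpha_j$ and fields $h_i\alpha_i$. The vectors $\omega$ form an independent zero-field $O(n-1)$ model with couplings $J_{ij}\rho_i\rho_j$. The density of $\alpha$ with respect to a product measure is proportional to the product of the two partition functions.

We claim that the logarithm of each partition function has nonnegative first and second derivatives in its couplings and fields. For Ising spins, which include $\omega$ when $n=2$, these are the Griffiths inequalities~\cite{ginibre}. For $n\ge3$, first derivatives are nonnegative by Theorem~\ref{t1}, and pure second derivatives are variances. By factorization, it remains to treat mixed derivatives within one triangle.

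Expansion in spherical harmonics gives
\begin{equation}\label{tri}
Z_\triangle=\sum_{\ell\ge0}D_\ell\,c_\ell(K_1)c_\ell(K_2)c_\ell(K_3).
\end{equation}
Here $D_\ell$ is the dimension of the harmonics of degree $\ell$. For spins in $\mathbb R^p$, $c_\ell(K)=\Gamma(p/2)(2/K)^{p/2-1}I_{\ell+p/2-1}(K)$. The ratio $c_{\ell+1}/c_\ell$ is the function $r$ in dimension $p+2\ell$, which is increasing. Hence $c_\ell'/c_\ell$ increases with $\ell$. The derivative $\partial_1\partial_2\log Z_\triangle$ is the covariance of two such increasing functions, under the law on $\ell$ proportional to the terms of Eq.~(\ref{tri}). It is therefore nonnegative, which proves the claim.

By the chain rule, the first logarithm is supermodular in $\alpha$ and the second in $\rho$. Each $\rho_i$ is a decreasing function of $\alpha_i$, so both are supermodular in $\alpha$. The FKG inequality~\cite{kr} then says that increasing functions of $\alpha$ are positively correlated.

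Given $\alpha$, the means of $x^a$ and $x_o$ are increasing in $\alpha$ and their covariance is nonnegative, by the Griffiths inequalities. This gives the first inequality.

Given $\alpha$, the variable $y_oy_i$ is independent of $x^a$ and has mean $\rho_o\rho_i\av{\omega_o\cdot\omega_i}/(n-1)$. The correlation here is a product over blocks, and by the claim each factor increases with $\rho$. Thus the conditional mean decreases with $\alpha$, which gives the second inequality. \eop

By Eq.~(\ref{gr}), $\av{x_o}$ increases with each field. It also increases with the subcactus. Indeed, the parts outside a subcactus hang from single nodes, and by Eq.~(\ref{EU}) they integrate to power series in the $x_i$ with nonnegative coefficients. In particular, the limit defining $m(h)$ exists.

Now consider any finite network with uniform $J$ and $h>0$, and put $C_{oi}=\av{y_oy_i}$. Given everything except the signs of the $y_i$, these signs form a ferromagnetic Ising model. Therefore
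\[
C_{oi}\ge0,\qquad |\av{y_oy_ix_j}|\le C_{oi}.
\]
Rotate the spins of a set $A\ni o$ in the $xy$-plane in the integral defining $\av{y_o}$, and differentiate at angle zero. We obtain the Ward identity
\begin{equation}\label{ward}
\av{x_o}=h\sum_{i\in A}C_{oi}+J\sum_{ij\in E:\,i\in A,\,j\notin A}\av{y_o(y_ix_j-x_iy_j)} .
\end{equation}
The choice $A=V$ gives
\begin{equation}\label{sumrule}
\av{x_o}=h\sum_iC_{oi}\le1 .
\end{equation}
The balls $B_1(o),\dots,B_R(o)$ have disjoint edge boundaries. Averaging Eq.~(\ref{ward}) over them gives
\begin{equation}\label{flux}
\av{x_o}\le h\sum_{i\in B_R(o)}C_{oi}+\frac JR\sum_ik_iC_{oi}.
\end{equation}

\begin{lemma}\label{lloc}
Fix $n$, $J$, $h>0$, $\Delta$, $R\ge1$ and $\eta>0$. There is $L>R$ with the following property. If a finite network has degrees at most $\Delta$ and $B_L(o)$ is a cactus, then
\[
-\eta\le\av{x_o}-\av{x_o}_{B_R(o)}\le\eta+\frac JR\sum_ik_iC_{oi}.
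\]
\end{lemma}

\pf Let $S=B_R(o)$, and let $U$ be the set of all other nodes. Collect the Boltzmann factors that involve a node of $U$, including its field, and integrate over the spins in $U$. The result is
\[
W(\sigma_S)=\sum_{\nu,\pi}\frac{J^\nu}{\nu!}\,w(\pi)\prod_{\text{strands }a\text{--}b}\sigma_a\cdot\sigma_b ,
\]
where links to $*$ have coupling $h$, and strands end in $S\cup\{*\}$. For functions $F$ of $\sigma_S$ we have $\av F=\av{FW}_S/\av W_S$.

Call a strand a \emph{bridge} if it joins two distinct nodes of $S$. Let $W_0$ be the sum of the terms without bridges. It is a power series in the $x_i$, $i\in S$, with nonnegative coefficients. We show that $W_0/W$ is uniformly close to $1$.

Let $W^+$ be the value of $W$ when all spins of $S$ equal $e_1$. The numbers $J^\nu w(\pi)/(\nu!\,W^+)$ define a probability law $\mathbb P$ on configurations $(\nu,\pi)$. Since $W^+\le e^{2J\Delta|S|}W$,
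\begin{equation}\label{W0}
|W-W_0|\le e^{2J\Delta|S|}\,\mathbb P(\text{there is a bridge})\,W .
\end{equation}
For $\tau_e\ge1$, the generating function of $\nu$ is a ratio of two partition functions, so
\begin{equation}\label{poi}
\mathbb E\prod_e\tau_e^{\nu_e}\le\exp\sum_e(\tau_e-1)J_e .
\end{equation}
Let $X$ be the number of links between $S$ and $U$. By Eq.~(\ref{poi}), $\mathbb EX^2$ is bounded in terms of $J,\Delta,R$.

A \emph{passage} is a pair of $\pi$, at some $u\in U$, that belongs to a bridge. Cut a passage, and pair each of the two freed ends with a new link from $u$ to $*$. There are $(\nu_{u*}+1)(\nu_{u*}+2)$ ways to label the new links while keeping the order of the old ones. No loop is created or destroyed. The resulting configurations therefore have total weight $h^2/(n+d_u)$ times the original weight.

The original configuration and passage can be recovered from the new configuration and the pair of new links. These two links terminate strands that start in $S$, so at most $X^2$ pairs are possible. As $X$ is unchanged,
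\begin{equation}\label{cut}
\mathbb E\sum_{\text{passages}}\frac{h^2}{n+d_u}\le\mathbb EX^2 .
\end{equation}

Loop erasure turns a bridge into a self-avoiding path between two distinct nodes of $S$, with nonempty interior in $U$. Since $S$ is a subcactus of $B_L(o)$, this path must leave $B_L(o)$. Hence a bridge visits all nodes of some self-avoiding path $u_1,\dots,u_\ell$ in $U$ that starts next to $S$, where $\ell=L-R$.

There are at most $|S|\Delta^\ell$ such paths. For each of them, Eq.~(\ref{poi}) gives
\[
\mathbb E\exp\sum_pd_{u_p}\le\exp[(e^2-1)(J\Delta+h)\ell].
\]
So there is a constant $c=c(n,J,h,\Delta)$ such that, with probability at least $1-|S|e^{-\ell}$, all these paths have $\sum_p(n+d_{u_p})\le c\ell$. On this event, the Cauchy--Schwarz inequality shows that a bridge contributes at least $h^2\ell/c$ to the sum in Eq.~(\ref{cut}). It follows that
\[
\mathbb P(\text{there is a bridge})\le|S|e^{-\ell}+\frac{c\,\mathbb EX^2}{h^2\ell}.
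\]

By Eq.~(\ref{W0}), $W_0/W\to1$ as $L\to\infty$, uniformly in the spins and in the network. We apply Lemma~\ref{lcac} on $S$ to each monomial of $W_0$ and get
\[
\av{x_o}\ge\av{x_o}_S-o(1),\qquad C_{oi}\le\av{y_oy_i}_S+o(1)\quad(i\in S).
\]
The first inequality is the lower bound. For the upper bound, insert the second into Eq.~(\ref{flux}) and use Eq.~(\ref{sumrule}) on $S$. \eop

\noindent\textit{Proof of Theorem~\ref{t2}(a).} Delete every single edge and triangle that contains a node with $s_i+2t_i>\Delta$. The truncated networks converge locally to the root component $\mathcal H_\Delta$ of the similarly truncated cactus. Let $m_N^\Delta$ be their order parameter. Let $m^{\Delta,R}$ and $m^R$ be the means of $\av{x_o}_{B_R(o)}$ in $\mathcal H_\Delta$ and in $\mathcal H$.

Average Lemma~\ref{lloc} over $o$. The fraction of nodes for which $B_L(o)$ is not a cactus tends to zero. By Eq.~(\ref{sumrule}) and the symmetry of $C$, we have $\sum_{o,i}k_iC_{oi}\le h^{-1}\sum_ik_i$. Thus, up to errors that vanish in probability,
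\[
m^{\Delta,R}\le m_N^\Delta\le m^{\Delta,R}+\frac{J\bar k}{hR}.
\]
Since $R$ is arbitrary, $m_N^\Delta\to m^\Delta:=\lim_Rm^{\Delta,R}$, and $m^\Delta$ obeys the same bounds.

By monotonicity in the subcactus, $m^{\Delta,R}\uparrow m^R$ and $m^\Delta\uparrow m$ as $\Delta\to\infty$. Hence $0\le m-m^R\le J\bar k/(hR)$. Each $m^R$ is continuous in $h$, so $m$ is continuous for $h>0$.

Because the first moments converge, truncation removes at most $\epsilon_\Delta N$ edges for large $N$, where $\epsilon_\Delta\to0$. It therefore changes $N^{-1}\log Z$ by at most $J\epsilon_\Delta$. Letting $N\to\infty$ and then $\Delta\to\infty$, we find that $\int_{h'}^{h''}m_N\to\int_{h'}^{h''}m$ in probability whenever $0<h'<h''$. The functions $m_N$ are nondecreasing and $m$ is continuous, so $m_N(h)\to m(h)$. \eop

\noindent\textit{Proof of Theorem~\ref{t2}(b).} Suppose $\Lambda<1$. On a finite cactus, expand $e^{h\sum x_i}$ and apply the second inequality of Eq.~(\ref{gr}) at zero field. This shows that $C_{oi}$ is at most its zero-field value, which is $n^{-1}$ times a product of factors $r$ and $r_\triangle$. Equation~(\ref{sumrule}) then gives
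\[
m(h)\le\frac hn\Big[1+(\bar s\,r,\ 2\bar t\,r_\triangle)\sum_{\ell\ge0}\mathbf K^\ell\binom11\Big]=O(h).
\]

For $\Lambda>1$ we compare with percolation. Take a finite cactus with root $o$, degrees at most $\Delta$ and arbitrary fields $h_i\ge0$. Removing the edges of the blocks at $o$ leaves each neighbor $v$ of $o$ as the root of its own cactus. In that cactus, let $f_v$ be the density of $\sigma_v$ and $\xi_v$ the mean of $x_v$. Put $r_v=r$ or $r_v=r_\triangle$ according to the block that joins $v$ to $o$.

By symmetry $f_v$ depends only on the first coordinate $x$, and it is nondecreasing in $x$. To see this, take unit vectors $\sigma,\sigma'$ with $x>x'$, and let $a=\sigma-\sigma'$. Given everything except the signs of the $a\cdot\sigma_i$, these signs form a ferromagnetic Ising model with nonnegative fields. The positive sign at $v$ is therefore at least as likely as the negative one. The reflection orthogonal to $a$ exchanges $\sigma$ and $\sigma'$, so by continuity $f_v(\sigma)\ge f_v(\sigma')$.

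Let $f_v^0$ be the value of $f_v$ at $x=0$. Chebyshev's integral inequality on each hemisphere gives
\[
\xi_v=\int|x|\,|f_v-f_v^0|\,d\sigma\ge\|f_v-f_v^0\|_1\int|x|\,d\sigma .
\]
Since $\int f_v\,d\sigma=1$, it follows that $\|f_v-1\|_1=O(\xi_v)$.

Let $\av\cdot_0$ be the zero-field measure on the blocks at $o$. Its density is bounded in terms of $J$ and $\Delta$, and the conditional mean of $\sigma_o$ given $\sigma_v$ is $r_v\sigma_v$. Expanding in $h_o$ and in the functions $f_v-1$, we obtain
\[
\av{x_o}=\frac{\av{x_oe^{h_ox_o}\prod_vf_v}_0}{\av{e^{h_ox_o}\prod_vf_v}_0}
=\frac{h_o}n+\sum_vr_v\xi_v+O\Big(\big(h_o+\textstyle\sum_v\xi_v\big)^2\Big).
\]
So for each $\eta\in(0,1)$ there is $\epsilon=\epsilon(n,J,\Delta,\eta)>0$ such that
\begin{equation}\label{lin}
\av{x_o}\ge(1-\eta)\Big(\frac{h_o}n+\sum_vr_v\xi_v\Big)\quad\text{if }h_o\le\epsilon\text{ and all }\xi_v\le\epsilon .
\end{equation}

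Each node $v\ne o$ has a unique neighbor closer to $o$, its parent. Define $r_v$ by the block joining $v$ to its parent, and open this connection with probability $(1-\eta)r_v$. Mark each node with probability $\kappa=(1-\eta)\min(h,\epsilon)/(n\epsilon)$. All choices are independent. Let $P_v$ be the probability that $v$ is marked or has an open path to a marked descendant.

We claim that fields in $[0,h]$ can be chosen so that $\av{x_o}=\epsilon P_o$. By induction on the depth, choose them below each child $v$ of $o$ so that $\xi_v=\epsilon P_v$, and set $h_o=\min(h,\epsilon)$. Equation~(\ref{lin}) and a union bound give $\av{x_o}\ge\epsilon P_o$. Scaling all fields continuously towards zero then achieves equality.

By monotonicity in the fields, $\av{x_o}\ge\epsilon P_o$ in the uniform field $h$. An infinite open cluster almost surely contains a marked node. Hence, for every $h>0$,
\[
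m(h)\ge\epsilon\,\mathbb P(\text{the open cluster of the root of }\mathcal H_\Delta\text{ is infinite}).
\]
Below the root, this cluster is a branching process with at most two types. Its mean matrix tends to $\mathbf K$ as $\Delta\to\infty$ and $\eta\to0$. For large $\Delta$ and small $\eta$ it is supercritical, and the root produces each type with positive probability. The right-hand side is then positive and independent of $h$. \eop

\section{Examples}

We first isolate the effect of triangles by giving every node $s$ single edges and $t$ triangles, with $k=s+2t\ge3$. There are then no degree correlations, and $\lambda_1$ tends to $k$ for every $t$. The limiting transitivity is $\mathcal T=2t/[k(k-1)]$.

\begin{corollary}\label{creg}
Let $n\ge2$. The $k$-regular Newman--Miller networks are synchronized for $J>J_c(k,t)$ and are not synchronized for $J<J_c(k,t)$, where $J_c(k,t)$ is the unique solution of
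\begin{equation}\label{crit}
\Phi:=\frac{s\,r}{1+r}+\frac{2t\,r_\triangle}{1+2r_\triangle}=1 .
\end{equation}
At fixed $k$, $J_c$ is strictly increasing in $t$. For fixed $n$ and $k\to\infty$, uniformly in $t\leq k/2$,
\begin{equation}\label{shift}
\frac{J_c(k,t)}{J_c(k,0)}=1+\frac{\mathcal T}k\big(1+O(1/k)\big).
\end{equation}
\end{corollary}

\pf The positive vector $v=\big((1+r)^{-1},(1+2r_\triangle)^{-1}\big)^T$ satisfies $\mathbf Kv=v+(\Phi-1)(1,1)^T$. Hence $\Lambda-1$ has the sign of $\Phi-1$. As $J$ grows, $\Phi$ increases strictly from $0$ to $s/2+2t/3>1$. The first statement now follows from Theorem~\ref{t2}.

Lemma~\ref{ledge} and Theorem~\ref{t1}, applied to one triangle, give
\[
r\le r_\triangle\le r+r^2<\frac r{1-r}.
\]
Consequently $\psi:=r/(1+r)-r_\triangle/(1+2r_\triangle)$ is positive. Since $\Phi=kr/(1+r)-2t\psi$, the critical coupling increases strictly with $t$. The same bounds place $r(J_c)$ between $1/(k-1)$ and $1/(k-2)$.

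Equation~(\ref{tri}) in dimension $n$ gives the convergent expansion $Z_\triangle=z^3(1+nr^3+O(J^6))$. Therefore $r_\triangle=\frac13\partial_J\log Z_\triangle=r+r^2+O(r^4)$, and $\psi=r^3+O(r^4)$. At the critical point,
\[
\frac{kr}{1+r}=1+\frac{2t}{k^3}\big(1+O(1/k)\big).
\]
In this range the logarithmic derivative of $J$ with respect to $r/(1+r)$ is $1+O(1/k)$, and Eq.~(\ref{shift}) follows. \eop

The delay does not depend on the network being random. Consider any networks whose edges can be partitioned so that each node has $s$ single edges and $t$ triangles, with arbitrary further loops. A self-avoiding path splits into pieces, each a single edge or one or two sides of a triangle, and consecutive pieces lie in different parts of the partition. The pieces that leave a given node through a given triangle have total weight $2(r+r^2)$.

By Eq.~(\ref{field}), such networks are not synchronized if $\Phi<1$ holds with $r_\triangle$ replaced by $r+r^2$. The calculation above applies unchanged to this weight. For $t\ge1$, the onset in any such sequence is therefore strictly above the tree value, by a relative amount at least $2tk^{-3}(1+O(1/k))$. To leading order in $1/k$, Newman--Miller networks have the smallest possible delay.

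Theorem~\ref{t1} also applies to lattices. If $\mu$ is the connective constant, correlations decay exponentially, uniformly over finite subgraphs, whenever $\mu\,r(J)<1$. For the classical Heisenberg model on $\mathbb Z^3$ we have $r(J)=\coth J-1/J$ and $\mu\le4.7387$~\cite{pt}. This gives exponential decay for all $J\le0.65$. The mean-field value is $J=0.5$, and simulations place the transition at $J\approx0.693$~\cite{cfl}.

Finally, take an infinite locally finite tree, and fix the spins on a cutset $\Pi$ in the direction $e_1$. Couple these spins to $*$ and let those couplings tend to infinity. Theorem~\ref{t1} gives
\[
\av{x_o}\le\sum_{u\in\Pi}r^{\,\mathrm{dist}(o,u)} .
\]
If $r$ times the branching number of the tree is less than $1$, the right-hand side has infimum zero over cutsets. Pemantle and Steif~\cite{ps} proved that there is a robust phase transition when this product exceeds $1$. Thus the threshold for magnetization under aligned boundary conditions is the robust threshold, for every $n\geq2$. This confirms their conjecture for aligned boundary conditions away from the critical point. It does not address other boundary conditions.

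\section{Conclusions}

For identical noisy oscillators with attractive coupling, the susceptibility of any network is at most that of its covering tree, in every spin dimension. On Newman--Miller networks the cavity solution is exact, and the onset of order is given by the $2\times2$ matrix in Eq.~(\ref{K}). In the regular case, triangles alone raise the critical coupling by a relative amount close to $\mathcal T/k$ at large degree. The leading adjacency eigenvalue does not detect this shift, and its small size is consistent with the reported accuracy of tree-based theory.

Several questions remain open. Our proofs use the Gibbs form of the stationary state, so they do not cover oscillators with different natural frequencies. Above the threshold we establish order in the sense of Eq.~(\ref{sync}), with the field removed after $N\to\infty$, and we do not treat $\Lambda=1$. We also do not know whether loops always reduce the order parameter inside the synchronized phase.

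\end{document}
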